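# A short proof of Lipschitz stability for sharp minima in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bednarczuk proved lower Lipschitz estimates for vector optimization problems with a Lipschitz objective, a Lipschitz feasible set mapping and the domination property. The estimate for efficient points requires uniformly sharp solutions in the unperturbed problem, and the estimate for solutions requires them in the perturbed problems as well. We obtain both, with the original constants, from one elementary proposition applied twice, the second time with the two problems interchanged. A linear bicriteria example shows that the constants cannot be lowered.

**Keywords:** vector optimization, sharp solutions, domination property, Lipschitz stability

## 1 Introduction

Let $X$, $Y$, $U$ be normed spaces, let $\mathcal K\subset Y$ be a closed convex pointed cone, and let $f:X\to Y$. For a parameter $u\in U$ and a feasible set $A(u)\subset X$, consider

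$$(VOP)_u\qquad \mathcal K-\min f(x)\quad\text{subject to } x\in A(u).$$

A point $x_0\in A(u)$ is a *solution* if $(f(A(u))-f(x_0))\cap(-\mathcal K)=\{0\}$. We write $S(u)$ for the set of solutions and $E(u)=f(S(u))$ for the set of *efficient points*. At a fixed reference parameter $u_0$ we write simply $(VOP)$, $A$, $S$, $E$.

The main stability result of Bednarczuk's report, [1, Theorem 4.1], gives conditions under which $E(\cdot)$ and $S(\cdot)$ are lower Lipschitz at $u_0$. For related results see [2, 3], and for later work on upper Hölder continuity see e.g. [8]. The proof in [1] treats $E$ and $S$ by two separate arguments. Here both estimates come from a single point of $S(u)$, and the step needed for $S$ is the step for $E$ run in the opposite direction. Remark 3.1 compares the proofs and says what is borrowed. We know of no earlier simplification, although our detailed comparison is with [1] only.

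Section 2 contains the one proposition we need. In Section 3 we prove the theorem and then adapt the proof to upper estimates and weak sharp solutions. Section 4, on linear problems, shows that the constants are optimal and that some further statements of [1] need correction. The proof of the theorem consists of Proposition 2.1 and the proof of Theorem 3.1, and it uses no outside result.

## 2 Global sharp solutions

Throughout, $f$ is Lipschitz on $X$ with constant $L>0$, and $\tau>0$. The symbols $B_X$, $B_Y$ denote the open unit balls, $B(u_0,t)$ is an open ball in $U$, and $d(x,C)$ is the distance from $x$ to a set $C$. For $\alpha\in E$ let $S_\alpha=\{x\in A: f(x)=\alpha\}\subset S$.

**Definition 2.1** ([1]). *A solution $x_0\in S_\alpha$ is* sharp with constant $\tau$ *if*

$$f(x)-\alpha\notin\tau\|x-x_0\|B_Y-\mathcal K\qquad\text{for all } x\in A\setminus S_\alpha. \tag{1}$$

*It is* weak sharp with constant $\tau$ *if (1) holds with $d(x,S_\alpha)$ in place of $\|x-x_0\|$.*

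The same definitions apply to each $(VOP)_u$. The next proposition locates any point that is almost feasible and almost as good as a sharp solution. It involves only one feasible set, which is arbitrary.

**Proposition 2.1** *Let $x_0\in S_\alpha$ be sharp with constant $\tau$. Let $\delta>0$ and $r=(1+2L/\tau)\delta$. If $y\in X$ satisfies*

$$d(y,A)<\delta\qquad\text{and}\qquad f(y)\in f(x_0)+L\delta B_Y-\mathcal K, \tag{2}$$

*then $\|y-x_0\|<r$ or $d(y,S_\alpha)<\delta$.*

**Proof.** Take $x\in A$ with $\|x-y\|<\delta$. If $x\in S_\alpha$, the second alternative holds. Otherwise (1) applies to $x$. Since $\|f(x)-f(y)\|<L\delta$, (2) gives $f(x)-\alpha\in 2L\delta B_Y-\mathcal K$. By (1), this forces $\tau\|x-x_0\|<2L\delta$. Hence $\|y-x_0\|<\delta+2L\delta/\tau=r$. ∎

## 3 Lipschitz continuity of efficient points and solutions

We call $A(\cdot)$ *Lipschitz at $u_0$* with constants $L_c,t>0$ if, for all $u\in B(u_0,t)$,

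$$A\subset A(u)+L_c\|u-u_0\|B_X\qquad\text{and}\qquad A(u)\subset A+L_c\|u-u_0\|B_X. \tag{3}$$

Problem $(VOP)_u$ has the *domination property* (DP) if for each $z\in A(u)$ some $y\in S(u)$ satisfies $f(y)\in f(z)-\mathcal K$.

**Theorem 3.1** ([1, Theorem 4.1]). *Let $f$ be Lipschitz on $X$ with constant $L$. Suppose that*

*(i) $A(\cdot)$ is Lipschitz at $u_0$ with constants $L_c$, $t$;*

*(ii) $(VOP)_u$ has (DP) for every $u\in B(u_0,t)$;*

*(iii) every solution of $(VOP)$ is sharp with constant $\tau$.*

*Then*

$$E\subset E(u)+\Big(LL_c+\frac{2L^2L_c}{\tau}\Big)\|u-u_0\|B_Y\qquad\text{for } u\in B(u_0,t). \tag{4}$$

*If (iii) is strengthened to*

*(iv) for every $u\in B(u_0,t)$, every solution of $(VOP)_u$ is sharp with constant $\tau$,*

*then also*

$$S\subset S(u)+\Big(L_c+\frac{2LL_c}{\tau}\Big)\|u-u_0\|B_X\qquad\text{for } u\in B(u_0,t). \tag{5}$$

**Proof.** The case $u=u_0$ is trivial. For $u\ne u_0$ put $\delta=L_c\|u-u_0\|$ and $r=(1+2L/\tau)\delta$, so that the radii in (4) and (5) are $Lr$ and $r$. Fix $x_0\in S$ and let $\alpha=f(x_0)$.

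By (i) and (ii), choose $z\in A(u)$ with $\|z-x_0\|<\delta$, and then $y\in S(u)$ with $f(y)\in f(z)-\mathcal K$. This $y$ satisfies (2), because $d(y,A)<\delta$ by (i) and $\|f(z)-f(x_0)\|<L\delta$. Proposition 2.1 gives $\|y-x_0\|<r$ or $d(y,S_\alpha)<\delta$. As $f=\alpha$ on $S_\alpha$, it follows that

$$\|y-x_0\|<r\qquad\text{or}\qquad\|f(y)-f(x_0)\|<L\delta. \tag{6}$$

Either way $\|f(y)-\alpha\|<Lr$, which proves (4).

Now assume (iv). The first alternative in (6) gives $d(x_0,S(u))<r$ at once. The second, together with $d(x_0,A(u))<\delta$, gives (2) with $x_0$ and $y$ interchanged and with $A(u)$ in place of $A$. So Proposition 2.1 applies to the sharp solution $y$ of $(VOP)_u$ and yields $\|x_0-y\|<r$ or $d(x_0,S(u))<\delta$. In each case $d(x_0,S(u))<r$, which proves (5). ∎

**Remark 3.1** The choice of the points $z$, $y$, $x$ and the inclusion $f(x)-\alpha\in2L\delta B_Y-\mathcal K$ are Bednarczuk's; see [1, formula (14)]. Moving to a nearby feasible point at the cost of the Lipschitz constant is also the familiar device of exact penalization [4].

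The difference lies in how the exceptional case $f(x)=\alpha$ is handled. To prove (5), [1] first excludes it. That takes a case distinction on whether $z$ is a solution, another on the size of $\|z-y\|$, and a lower bound for $\|f(x)-\alpha\|$ obtained from the sharpness of $y$. To prove (4), [1] builds the points again and uses the auxiliary fact that sharpness implies strict efficiency of order one.

In the proof above, the exceptional case is allowed to occur, since it supplies exactly the hypothesis for applying Proposition 2.1 in reverse. The preliminary case distinctions, the lower bound, the second construction and strict efficiency are all unnecessary.

The rest of the paper is not needed for Theorem 3.1. We first record two variants of its proof.

**Theorem 3.2** ([1, Theorem 4.2]). *Assume (i), (iv), and (DP) for $(VOP)$. Then (4) holds with $E$ and $E(u)$ interchanged, and (5) holds with $S$ and $S(u)$ interchanged.*

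**Proof.** For fixed $u$, condition (3) is symmetric in $A$ and $A(u)$. Interchange these two sets in the proof of Theorem 3.1. ∎

**Theorem 3.3** *Assume (i) and (ii). If (iii) holds with "weak sharp" in place of "sharp", then (4) holds. If (iv) holds with the same replacement, then*

$$S\subset S(u)+\Big(1+\frac{2L}{\tau}+\frac{2L^2}{\tau^2}\Big)L_c\|u-u_0\|B_X\qquad\text{for } u\in B(u_0,t).$$

**Proof.** Let $x_0\in S_\alpha$ be weak sharp and let $\delta,\varepsilon>0$. Suppose that $d(y,A)<\delta$ and $f(y)\in\alpha+\varepsilon B_Y-\mathcal K$. Any $x\in A$ with $\|x-y\|<\delta$ satisfies $f(x)-\alpha\in(\varepsilon+L\delta)B_Y-\mathcal K$, so $\tau d(x,S_\alpha)<\varepsilon+L\delta$. Therefore

$$d(y,S_\alpha)<\delta+(\varepsilon+L\delta)/\tau. \tag{7}$$

Now take $\delta$, $r$, $y$ as in the proof of Theorem 3.1. With $\varepsilon=L\delta$, (7) gives $d(y,S_\alpha)<r$. Hence $\|f(y)-\alpha\|<Lr$, which proves (4). Under the second assumption, apply (7) to $(VOP)_u$ with $x_0$ and $y$ interchanged and $\varepsilon=Lr$. This gives

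$$d(x_0,S(u))<\delta+(Lr+L\delta)/\tau=(1+2L/\tau+2L^2/\tau^2)\delta.\qquad ∎$$

The second assertion is [1, Theorem 4.3] with a corrected constant; see Example 4.1.

## 4 Linear multicriteria problems

In this section $X=\mathbb R^n$, $Y=\mathbb R^k$, $f(x)=Cx$ for a matrix $C$, and $\mathcal K$ and all the sets $A(u)$ are polyhedral and convex.

We use Hoffman's error bound [7]: for every matrix $M$ there is $\kappa>0$ such that

$$d(x,\{x':Mx'\le m\})\le\kappa\|(Mx-m)_+\|_\infty$$

for all $x$ and all $m$ for which the system is consistent. The next result contains the assertion about $E$ in [1, Theorem 5.1]. Both facts verified in its proof are standard; compare [5, 6].

**Corollary 4.1** *In this linear setting, assume (i) and $E(u)\neq\emptyset$ for all $u\in B(u_0,t)$. Then (4) holds for some $\tau>0$.*

**Proof.** We check the hypotheses of the first part of Theorem 3.3. Write $\mathcal K=\{v:Gv\ge0\}$ and $A=\{x:Dx\le a\}$.

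For $\alpha\in E$, efficiency gives $S_\alpha=\{x:Dx\le a,\ GCx\le G\alpha\}$. If $x\in A$ and $Cx-\alpha\in b-\mathcal K$, then $G(Cx-\alpha)\le Gb$. Hoffman's bound then gives $d(x,S_\alpha)\le\kappa'\|b\|$, with $\kappa'>0$ independent of $\alpha$. So all solutions of $(VOP)$ are weak sharp with constant $\tau=1/\kappa'$.

For (DP), let $\lambda$ be the sum of the rows of $G$. Since $\mathcal K$ is pointed, $\lambda v>0$ on $\mathcal K\setminus\{0\}$. Given $z\in A(u)$, minimize $\lambda Cx$ over $\{x\in A(u):Cx\in Cz-\mathcal K\}$. If this linear program were unbounded, $A(u)$ would have a recession direction $h$ with $Ch\in-\mathcal K\setminus\{0\}$, contrary to $E(u)\ne\emptyset$. So it has a minimizer. This minimizer dominates $z$, and it lies in $S(u)$ by the strict positivity of $\lambda$. ∎

In both examples below, $U=\mathbb R$, $u_0=0$, and all spaces carry the maximum norm.

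**Example 4.1** *For $0<\tau\le L$, the factor $1+2L/\tau$ in (4) and (5) cannot be lowered.*

Put $\sigma=\tau/L\le 1$, $f(x)=Lx$ on $\mathbb R^2$, $\mathcal K=\mathbb R^2_+$, and

$$A(u)=\{x:\ x_1\ge|u|,\ \ x_1+\sigma x_2\ge-(1+\sigma)|u|\}.$$

Translation by $|u-u'|(1,1)$ maps $A(u)$ into $A(u')$, so (i) holds for every $L_c>1$. The set $S(u)$ is the ray in $A(u)$ on which the second constraint is active. Every feasible point reaches this ray by decreasing $x_2$, so (ii) holds.

If $x_0\in S(u)$, $x\in A(u)$ and $h=x-x_0\neq0$, then $h_1+\sigma h_2\ge0$. This implies $\max(h_1,h_2)\ge\sigma\|h\|$. Thus $Lh$ has a coordinate that is at least $\tau\|h\|$, so $Lh\notin\tau\|h\|B_Y-\mathcal K$, and (iv) holds.

Now $0\in S$, whereas every $x\in S(u)$ has $x_2\le-(1+2/\sigma)|u|$. Hence

$$d(0,S(u))\ge(1+2L/\tau)|u|,\qquad d(0,E(u))\ge L(1+2L/\tau)|u|.$$

Letting $L_c\downarrow1$ proves the claim. Taking $L<1/3$ and $L_c$ close to $1$ also shows that the constant $3LL_c+2LL_c/\tau$ printed in [1, Theorem 4.3] is not valid in general.

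**Example 4.2** Let $A(u)\subset\mathbb R^3$ be the segment from $0$ to $(1,u,0)$. Then (i) holds for every $L_c>1$, and (ii) holds for both objectives below.

(a) Let $f(x)=x_2$ and $\mathcal K=\mathbb R_+$. Then $S=A$ and (iii) holds vacuously, but $S(u)=\{0\}$ for $u>0$. So (iii) alone does not imply (5), and the assertion about $S$ in [1, Theorem 5.1] fails at $x_0=(1,0,0)$.

(b) Let $f(x)=(x_1,-x_2)$ and $\mathcal K=\mathbb R^2_+$. Then $S=\{0\}$, and this solution is sharp with constant $1$. For $u>0$, however, $S(u)=A(u)$ and $(1,-u)\in E(u)$, so neither $S(\cdot)$ nor $E(\cdot)$ is upper Lipschitz at $0$. Hence (iv) cannot be weakened to (iii) in Theorem 3.2, and [1, Theorems 4.4 and 5.2] do not hold as stated.
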